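# Iterative learning from fat texts without redundant hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner computes each hypothesis from its previous hypothesis and one new example. Lange and Grieser proved that, on fat texts, such learners identify exactly the conservatively learnable indexable classes. Their learner stores a counter and a set of examples in the index of its hypothesis, and therefore uses infinitely many indices for every concept.

We show that one index is enough, even without indexability. Every class of recursively enumerable concepts that is iteratively learnable from fat texts is so learnable with a one-one hypothesis space, and we characterize these classes. Our learner has converged as soon as a fixed finite sequence, depending only on the target, has occurred as a subsequence of the data. For conservatively learnable indexable classes, the space is indexable and the learner is total.

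We then require all hypotheses to belong to the target class. Two indices per concept suffice to simulate class preserving conservative learners. One index does not, even for non-computable learners with finitely many additional hypotheses. This also answers a question of Kleinberg, Mehrotra, Saberi and Velegkas.

## 1 Introduction

In Gold's [6] model of learning in the limit, a learner reads a text, that is, an enumeration of an unknown concept, and has to settle on a correct description of it. Wiehagen's [14] iterative learners do so without access to earlier examples. All they carry from one step to the next is their current hypothesis.

A text is fat if it repeats every example infinitely often. On such texts, non-computable iterative learners are as strong as unrestricted ones (cf. Jain *et al.* [9]). For computable learners and indexable classes, the main theorem of Lange and Grieser [12] says that iterative learning from fat texts coincides with conservative learning.

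The proof of that theorem relies on coding. Every concept receives infinitely many indices, and the choice among them records a counter and a finite set of examples. A standard way to exclude this is to demand a one-one hypothesis space, so that the state of the learner is determined by the set it conjectures. Jain, Moelius and Zilles [8] proved that this demand costs learning power on ordinary texts: some iteratively learnable class of recursively enumerable (r.e.) languages is not iteratively learnable with any one-one effective numbering.

Jain, Kötzing, Ma and Stephan [7] studied fat texts for r.e. languages. They showed that, in an acceptable numbering, iterative learners from fat texts can be made conservative and strongly decisive. They also obtained separations for one-one class preserving spaces. For finite classes, one index per concept suffices on fat texts, since the learner can run through a linear extension of the inclusion order (cf. Flammarion *et al.* [3]).

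We prove that on fat texts one-one hypothesis spaces never cost any learning power (cf. Theorem 2). This strengthens the theorem of Lange and Grieser in three respects.

First, infinitely many indices per concept are replaced by a single one (cf. Corollary 3). Second, the result covers all classes of r.e. concepts, and it comes with a characterization that extends the telltale condition for conservative learning. Third, infinite repetition of all examples is replaced by a finite requirement: every target has a finite sequence whose occurrence as a subsequence forces convergence. The same learner is conservative and never returns to an abandoned conjecture, so it also has the properties obtained in [7].

As in [12], this learner may conjecture sets outside the target class. We next ask how many indices are needed beyond one for each target. Infinitely many suffice, whatever sets they denote (cf. Theorem 5). Finitely many do not (cf. Theorem 7), which settles a question from [10] (cf. Corollary 8). If computability is disregarded, none are needed for classes without infinite descending chains (cf. Theorem 9).

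## 2 Preliminaries

The learning domain is $\mathbb N=\{0,1,2,\dots\}$. Any other infinite r.e. domain is identified with $\mathbb N$ by a recursive bijection. A *concept* is a non-empty r.e. subset of $\mathbb N$. The symbol $\subset$ denotes proper inclusion.

For a finite sequence $\sigma$, let $\sigma^+$ be the set of its entries and $|\sigma|$ its length. We call $\sigma$ a sequence *over* $c$ if $\sigma^+\subseteq c$. Concatenation is written $\diamond$. Subsequences need not be contiguous.

A *hypothesis space* is a uniformly r.e. sequence $\mathcal H=(h_k)_{k\in\mathbb N}$ of possibly empty subsets of $\mathbb N$. It is *indexable* if "$x\in h_k$" is decidable, and *one-one* if $h_k\ne h_l$ whenever $k\neq l$. It *comprises* a class $\mathcal C$ if it lists all members of $\mathcal C$, and it is *class preserving* if it lists exactly these. A class is indexable if it has an indexable class preserving space.

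### 2.1 Conservative learning and telltales

A *text* for $c$ is an infinite sequence whose set of entries is $c$. It is *fat* if each entry occurs infinitely often.

**Definition 1** (Gold [6], Angluin [1]). *An inductive inference machine (IIM) is an algorithm that maps finite sequences to indices or to the symbol "?". It identifies $\mathcal C$ with respect to $\mathcal H$ if, on the initial segments of every text for every $c\in\mathcal C$, its outputs converge to some $k$ with $h_k=c$. It does so conservatively if, on these texts, it abandons an index $k$ only when the data read are not all in $h_k$.*

*ConsvTxt* consists of the indexable classes that are conservatively identifiable with respect to an indexable space.

A *telltale* of $c$ in a class is a finite set $T\subseteq c$ such that no member $c'$ of the class satisfies $T\subseteq c'\subset c$. Finite sets $(T_j)_{j\in\mathbb N}$ are *recursively generable* if a complete list of $T_j$ can be computed from $j$.

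### 2.2 Formalizing iterative learning without redundancy

An *iterative IIM* is a partial recursive function $M:\mathbb N\times\mathbb N\to\mathbb N$. We put $M_*(k,\sigma)=k$ for the empty sequence $\sigma$, and $M_*(k,\sigma\diamond x)=M(M_*(k,\sigma),x)$.

**Definition 2** (cf. [12]). *$M$ $\mathit{ItFTxt}_{\mathcal H}$-identifies $\mathcal C$ if, for every $c\in\mathcal C$ and every fat text for $c$, the values $M_*(0,\sigma)$ on its initial segments $\sigma$ are defined and converge to some $k$ with $h_k=c$. If this holds with every initial hypothesis in place of $0$, then $M$ $\mathit{It}^v\mathit{FTxt}_{\mathcal H}$-identifies $\mathcal C$.*

As in [12], *ItFTxt* consists of the indexable classes that are $\mathit{ItFTxt}_{\mathcal H}$-identifiable for some indexable $\mathcal H$. We write $\mathit{ItFTxt}^{re}$ if arbitrary classes of concepts and arbitrary hypothesis spaces are admitted. The subscript $1$, as in $\mathit{ItFTxt}_1$ and $\mathit{ItFTxt}^{re}_1$, means that $\mathcal H$ has to be one-one.

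We need the usual locking argument (cf. [12, Observation 1]). It does not use the computability of $M$.

**Observation 1.** *Let $M$ $\mathit{ItFTxt}_{\mathcal H}$-identify $\mathcal C$, let $c\in\mathcal C$, and let $\sigma$ be a sequence over $c$. Then $k=M_*(0,\sigma)$ is defined, and the following hold.*

(a) *If $M(k,x)=k$ for all $x\in c$, then $h_k=c$.*

(b) *For some $\tau$ over $c$, the index $l=M_*(k,\tau)$ satisfies $M(l,x)=l$ for all $x\in c$.*

*In the case of $\mathit{It}^v\mathit{FTxt}_{\mathcal H}$-identification, (a) and (b) hold for every $k\in\mathbb N$.*

*Proof.* Let $t$ be a fat text for $c$. Then so is $\sigma\diamond t$. Hence $k$ is defined, and $M$, started in $k$ and fed $t$, converges to an index $l$ of $c$. Under the assumption of (a), we have $l=k$. Every $x\in c$ occurs after convergence, which gives (b). With variable initial hypotheses, the same argument applies to any $k$. ∎

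## 3 Iterative learning with one-one hypothesis spaces

We start from the following known equivalences. That of (1) and (2) is due to Lange and Grieser [12], and that of (2) and (3) to Lange and Zeugmann [13].

**Proposition 1.** *For an indexable class $\mathcal C$, the following are equivalent.*

(1) $\mathcal C\in\mathit{ItFTxt}$.

(2) $\mathcal C\in\mathit{ConsvTxt}$.

(3) *There are an indexable space $(h_j)_{j\in\mathbb N}$ comprising $\mathcal C$ and recursively generable sets $T_j$ such that each $T_j$ is a telltale of $h_j$ in $\{h_k\mid k\in\mathbb N\}$.*

Observation 1 shows the difficulty with one-one spaces. A learner that has reached the only index of some $c'\in\mathcal C$ must ignore all examples from $c'$. If the target turns out to be different, the learner has no record of its earlier attempts. In particular, it cannot carry a counter through this hypothesis. We shall therefore need a measure of progress that is determined by the conjectured set.

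The next notion takes the place of telltales for r.e. concepts. It separates the set that is conjectured from the test used to reject the conjecture.

**Definition 3.** *Let $(T_j)_{j\in\mathbb N}$ be recursively generable finite sets, let $(\psi_j)_{j\in\mathbb N}$ be uniformly partial recursive $\{0,1\}$-valued functions, and let $(g_j)_{j\in\mathbb N}$ be uniformly r.e. sets. Put $V_j=\{x\mid\psi_j(x)=1\}$. These form an isolating system for $\mathcal C$ if every $c\in\mathcal C$ satisfies the following.*

(I1) *For all $j$, if $T_j\subseteq c$, then $\psi_j$ is defined on all of $c$.*

(I2) *For all $j$, if $T_j\subseteq c\subseteq V_j$, then $g_j=c$.*

(I3) *There is a $j$ with $T_j\subseteq c\subseteq V_j$.*

*The system is recursive if all $\psi_j$ are total and "$x\in g_j$" is decidable.*

Our main result is the following.

**Theorem 2.** *For every class $\mathcal C$ of concepts, the following are equivalent.*

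(1) $\mathcal C\in\mathit{ItFTxt}^{re}$.

(2) *$\mathcal C$ has an isolating system.*

(3) *There are a one-one hypothesis space $\mathcal H$ and an iterative IIM $M$ such that, for every $c\in\mathcal C$, the value $M_*(0,\sigma)$ is defined for all $\sigma$ over $c$, and:*

- (a) *There is a finite sequence $\pi_c$ over $c$ such that $M_*(0,\sigma)$ is the index of $c$ for every $\sigma$ over $c$ that has $\pi_c$ as a subsequence.*
- (b) *$M(k,x)=k$ whenever $x\in h_k$.*
- (c) *If $\tau$ is over $c$, $\sigma$ is a prefix of $\tau$, and $k=M_*(0,\sigma)$ differs from $l=M_*(0,\tau)$, then $h_l\setminus h_k$ contains an element of $\tau^+$.*

*If $\mathcal C$ has a recursive isolating system, then $\mathcal H$ can be chosen indexable and $M$ total.*

Property (c) is witness-based learning in the sense of Kötzing and Schirneck [11]. It rules out a return to an abandoned conjecture or to any subset of it.

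The construction borrows from sample compression. Floyd and Warmuth [5] compress a sample to the examples on which a learner errs when they are processed in a fixed order. Floyd [4] studies learners that keep only a compression set, and asks when they avoid cycles. Ignoring examples that have already caused a change also appears in Case and Moelius [2]. Here we have to arrange that infinite targets have finite compressions, that repeated compression reaches them, and that different compressions yield different sets.

*Proof.* **(3) implies (1).** Every sufficiently long initial segment of a fat text for $c$ has $\pi_c$ as a subsequence.

**(1) implies (2).** Let $M'$ identify $\mathcal C$ from fat texts with respect to $(h'_k)_{k\in\mathbb N}$. Effectively list, possibly with repetitions, all sequences $\sigma_0,\sigma_1,\dots$ for which $k_j=M'_*(0,\sigma_j)$ is defined. Put $T_j=\sigma_j^+$ and $g_j=h'_{k_j}$. Let $\psi_j(x)$ be $1$ if $M'(k_j,x)=k_j$, be $0$ if $M'(k_j,x)$ has another value, and be undefined otherwise. The three assertions of Observation 1 give (I1), (I2) and (I3), respectively.

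**(2) implies (3).** Fix an isolating system. Given a finite set $D$, compute $\psi_j(x)$ for all $x\in D$ and all $j\le\mathit{card}(D)$ with $T_j\subseteq D$. If these computations halt, let

$$j(D)=\min\{j\le \mathit{card}(D)\mid T_j\subseteq D\subseteq V_j\},$$

where $\min\emptyset=\infty$. Put $G(D)=g_{j(D)}$ if $j(D)<\infty$, and $G(D)=D$ if $j(D)=\infty$. If one of the computations diverges, put $G(D)=\emptyset$. The sets $G(D)$ are uniformly r.e.

Whether $x$ *refutes* $D$ is determined by the following test. If $x\in D$, answer no. Otherwise, compute $j(D)$. If $x\le j(D)$, answer yes. If $x>j(D)$, compute $\psi_{j(D)}(x)$, and answer yes exactly if its value is $0$.

The *trace* $tr(S)$ of a set $S$ is the sequence $y_0,y_1,\dots$ obtained as follows. At Stage $n$, test every $x\in S$ against $D_n=\{y_0,\dots,y_{n-1}\}$. If no element of $S$ refutes $D_n$, the sequence ends. Otherwise, $y_n$ is the least element of $S$ that does. The trace is undefined if one of these tests diverges.

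The entries of a trace are pairwise distinct. Thus, on finite sets, $tr$ is a partial recursive function whose values are finite sequences.

*Claim 1. Let $c\in\mathcal C$ and let $D\subseteq c$ be finite. Then the test against $D$ halts for every $x\in c$. If no element of $c$ refutes $D$, then $G(D)=c$.*

By (I1), the computation of $j(D)$ and all these tests halt. Suppose that no element of $c$ refutes $D$. If $j(D)=\infty$, then $c=D=G(D)$. If $j(D)=j<\infty$, then $T_j\subseteq D\subseteq V_j$ and $c\setminus D\subseteq V_j$. Hence (I2) yields $g_j=c$. This proves Claim 1.

In particular, $tr(S)$ is defined for every subset $S$ of a member of $\mathcal C$.

*Claim 2. For every $c\in\mathcal C$, the sequence $tr(c)$ is finite.*

Suppose that $tr(c)=y_0,y_1,\dots$ is infinite. Fix $j\in\mathbb N$. Whenever $j(D_n)=j$, we have $y_n\le j$ or $\psi_j(y_n)=0$. The first alternative occurs at most $j+1$ times. Once the second has occurred, no later $D_m$ is contained in $V_j$. Hence $j(D_n)=j$ for only finitely many $n$. It follows that $j(D_n)$ tends to infinity, the value $\infty$ being allowed.

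If some $x\in c$ were missing from the trace, then $x$ would refute $D_n$ for all large $n$. This would give $y_n\le x$ for all large $n$, although the $y_n$ are distinct. So $\bigcup_nD_n=c$.

Now take $j$ as in (I3). For all large $n$, we have $T_j\subseteq D_n\subseteq V_j$ and $\mathit{card}(D_n)\ge j$. Thus $j(D_n)\le j$ for all large $n$, a contradiction. This proves Claim 2.

For finite sequences, write $\pi'\prec\pi$ if $\pi'$ properly extends $\pi$, or if $\pi'$ has the smaller entry at the first position where the two differ. This is the Kleene–Brouwer order, a strict linear order.

*Claim 3. Let $S\subseteq S'$, where $S$ is finite and $tr(S')$ is defined and finite.*

(i) *If $tr(S')^+\subseteq S$, then $tr(S)$ is defined and equals $tr(S')$.*

(ii) *If $tr(S)$ is defined, then every prefix of $tr(S')$ whose entries lie in $S$ is a prefix of $tr(S)$. Moreover, $tr(S')\preceq tr(S)$.*

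Suppose that the two constructions agree before Stage $n$. The tests for $S$ at this stage are among those for $S'$. If $S'$ has no element refuting $D_n$, both traces end. Otherwise, let $y$ be the least such element. If $y\in S$, both traces continue with $y$. If $y\notin S$, then $tr(S)$ ends or continues with a larger element. Claim 3 follows by induction on $n$.

Let $P$ be the set of all finite sequences $\pi$ with $tr(\pi^+)=\pi$. This set is r.e. and contains the empty sequence. By Claim 3(i), it contains every finite trace. For $\pi\in P$, put

$$E_\pi=\{x\in\pi^+\cup G(\pi^+)\mid tr(\pi^+\cup\{x\})\text{ is defined and equals }\pi\}.$$

These sets are uniformly r.e., and $\pi^+\subseteq E_\pi$.

*Claim 4. If $\pi,\pi'\in P$ and $\pi'\prec\pi$, then some entry of $\pi'$ lies in $E_{\pi'}\setminus E_\pi$.*

Let $\rho$ be the longest common prefix of $\pi$ and $\pi'$. Since $\pi'\prec\pi$, the sequence $\pi'$ has a next entry $y$. This entry refutes $\rho^+$ and belongs to $E_{\pi'}$.

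Suppose that $y\in E_\pi$. Then $\pi$ is the trace of a set containing $y$. Hence $\pi$ continues after $\rho$ with an entry that is at most $y$. By the choice of $\rho$, this entry is smaller than $y$. So $\pi\prec\pi'$, a contradiction. This proves Claim 4.

Choose an effective repetition-free listing $\pi_0,\pi_1,\dots$ of $P$ in which $\pi_0$ is empty, and let $h_k=E_{\pi_k}$. By Claim 4, these sets are pairwise distinct. If $P$ is finite, fill the remaining indices with distinct singletons different from the finitely many $E_\pi$, and let $M$ leave these indices unchanged. In either case $\mathcal H=(h_k)_{k\in\mathbb N}$ is a one-one hypothesis space. On the indices of members of $P$, the learner is defined as follows.

**IIM $M$:** "On input $k$ and $x$, compute $tr(\pi_k^+\cup\{x\})$ and output its position in the listing of $P$."

We call $\pi_k$ the *state* belonging to $k$. Let $c\in\mathcal C$. After $M$ has read a sequence $\sigma$ over $c$, its state $\pi$ satisfies $\pi^+\subseteq\sigma^+\subseteq c$. By Claim 1, its next step on an element of $c$ is therefore defined.

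Property (b) is immediate from the definition of $E_\pi$. By Claim 3(ii), each step from a state $\pi$ leads to

$$tr(\pi^+\cup\{x\})\preceq tr(\pi^+)=\pi.$$

Hence a later state that differs from an earlier one is smaller with respect to $\prec$. Claim 4 now gives (c).

For (a), let $\pi_c=tr(c)=y_0,\dots,y_{m-1}$, which is finite by Claim 2. Claim 1 gives $G(\pi_c^+)=c$. Claim 3(i) gives $tr(\pi_c^+\cup\{x\})=\pi_c$ for all $x\in c$. Thus $E_{\pi_c}=c$.

Suppose that the current state $\pi$ begins with $y_0,\dots,y_{i-1}$ and that $x\in c$ is read. Apply Claim 3(ii) to $S=\pi^+\cup\{x\}$ and $S'=c$. The new state again begins with $y_0,\dots,y_{i-1}$. If $i<m$ and $x=y_i$, it begins with $y_0,\dots,y_i$.

Consequently, once $\pi_c$ has occurred as a subsequence, the state $\pi$ begins with $\pi_c$. Then $\pi_c^+\subseteq\pi^+\subseteq c$, and Claim 3(i) yields $\pi=tr(\pi^+)=\pi_c$. This proves (a).

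Finally, if the isolating system is recursive, then all tests halt and the sets $G(D)$ are uniformly decidable. Hence $\mathcal H$ is indexable and $M$ is total. ∎

**Corollary 3.**

(a) $\mathit{ItFTxt}^{re}_1=\mathit{ItFTxt}^{re}$.

(b) $\mathit{ItFTxt}_1=\mathit{ItFTxt}=\mathit{ConsvTxt}$. *Every class in ConsvTxt has a one-one indexable space and a total learner with properties (a) to (c) of Theorem 2.*

*Proof.* Part (a) is contained in Theorem 2. For (b), take $(h_j)$ and $(T_j)$ from Proposition 1(3). Let $g_j=h_j$, and let $\psi_j$ be the characteristic function of $h_j$. Then (I1) is trivial, (I2) is the telltale property, and (I3) holds because the space comprises the class. This isolating system is recursive, so Theorem 2 gives $\mathit{ConsvTxt}\subseteq\mathit{ItFTxt}_1$ with the stated properties. The remaining inclusions follow from the definitions and Proposition 1. ∎

Property (a) also bounds the time to convergence. If the data arrive in consecutive blocks, each containing the finite set $\pi_c^+$, then $|\pi_c|$ blocks suffice. The order within the blocks and the presence of other elements of $c$ are irrelevant. If the examples are drawn independently from a distribution $p$ with support $c$, the expected time to convergence is at most $\sum_{y\in\pi_c^+}1/p(y)$.

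Lange and Grieser restricted coding in another way, by letting the initial hypothesis vary. They proved that an indexable class is learnable from fat texts in this sense exactly if it is inclusion-free [12, Theorem 5]. Redundancy cannot be removed from that result. Consider the inclusion-free class $\mathcal C_{ex}=\{\mathbb N\setminus\{p\}\mid p\in\mathbb N\}$.

**Observation 4.** *If $M$ $\mathit{It}^v\mathit{FTxt}_{\mathcal H}$-identifies $\mathcal C_{ex}$, then every member of $\mathcal C_{ex}$ has infinitely many indices in $\mathcal H$.*

*Proof.* Let $c=\mathbb N\setminus\{p\}$, and let $K$ be the set of all $k$ such that $M(k,x)=k$ for every $x\in c$. By Observation 1, $K$ is a non-empty set of indices of $c$. Moreover, for each $k\in K$, some sequence $\tau_k$ over $c$ leads from $M(k,p)$ back into $K$.

Suppose that $K$ is finite, and choose $r\ne p$ that occurs in no $\tau_k$. Start $M$ in $K$ and feed it a fat text for $\mathbb N\setminus\{r\}$. Whenever $M$ reads $p$ in some $k\in K$, insert $\tau_k$. The result is a fat text for $\mathbb N\setminus\{r\}$ on which $M$ conjectures $c$ infinitely often, a contradiction. ∎

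## 4 Iterative learning with class preserving hypothesis spaces

The space built for Theorem 2 may list sets outside the target class. In this section we examine whether such additional hypotheses can be avoided. Finite classes are covered by the argument from [3] mentioned in the introduction, so we consider infinite classes.

If $\mathcal H$ comprises $\mathcal C$, select one index for each member of $\mathcal C$ and call all other indices *spare*. Their number does not depend on the selection. A space has no spare index exactly if it is one-one and class preserving.

We first show that an infinite supply of spare indices is sufficient, regardless of the sets they denote.

**Theorem 5.** *Let $(c_j)_{j\in\mathbb N}$ be a one-one indexable enumeration of $\mathcal C$ with recursively generable telltales $T_j$. Let $\mathcal H$ be any hypothesis space with $h_{2j+1}=c_j$ for all $j$. Then a total iterative IIM $\mathit{ItFTxt}_{\mathcal H}$-identifies $\mathcal C$.*

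*Proof.* Compute $m_0<m_1<\cdots$ such that the sets $U_j=\{x\in c_j\mid x\le m_j\}$ satisfy:

(1) $T_j\subseteq U_j$.

(2) If $k<j$ and $U_k\subseteq c_j$, then $U_j\not\subseteq c_k$.

This is possible. The premise of (2) is decidable. If it holds, then $T_k\subseteq c_j\ne c_k$, and so $c_j\not\subseteq c_k$. An element of $c_j\setminus c_k$ can then be found by search, and we take $m_j$ above it.

Effectively identify the even indices with the pairs $(D,s)$, where $D$ is a finite set and $s\in\mathbb N$. The index $0$ stands for $(\emptyset,0)$.

**IIM $M$:** "On input $2j+1$ and $x$, output $2j+1$ if $x\in c_j$. Otherwise, output $(U_j\cup\{x\},0)$.

On input $(D,s)$ and $x$, put $D'=D\cup\{x\}$. If some $j\le s$ satisfies $U_j\subseteq D'\subseteq c_j$, output $2j+1$ for the least such $j$. Otherwise, output $(D',s+1)$."

We say that $M$ *enters* $j$ when it passes from an even index to $2j+1$. The *memory* of $(D,s)$ is $D$, and that of $2j+1$ is $U_j$. Fix a fat text for $c_r$. The memory is always a subset of $c_r$.

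*Claim 1. No $j$ is entered twice.*

Suppose that $j'$ is the next number entered after $j$. The set $D'$ at that moment contains $U_j$ and an element outside $c_j$. Hence $j'\neq j$ and $U_j\subseteq c_{j'}$. In particular, every element of $U_j$ that is at most $m_{j'}$ belongs to $U_{j'}$.

A repetition would give a cycle of such transitions. Let $k$ be the least number on the cycle. Following the cycle from $k$, we obtain $U_k\subseteq U_j$ for every $j$ on it. The predecessor $j$ of $k$ then satisfies $j>k$, $U_k\subseteq c_j$ and $U_j\subseteq c_k$. This contradicts (2).

*Claim 2. Only finitely many numbers are entered.*

Otherwise, by Claim 1, from some point on all odd hypotheses $2j+1$ have $j>r$. From then on, every element up to $m_r$ that is read is put into the memory and stays there. Since the text is fat, the memory eventually contains $U_r$. For any $j$ entered afterwards, we have $U_r\subseteq U_j\subseteq c_j$ and $U_j\subseteq c_r$. This again contradicts (2).

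Thus $M$ either converges to an odd index or eventually outputs only even ones. In the latter case, we would eventually have $s\ge r$ and $U_r\subseteq D'\subseteq c_r$, which forces an odd output. So $M$ converges to some $2j+1$. By fatness, $c_r\subseteq c_j$. Since also $T_j\subseteq U_j\subseteq c_r$, we conclude that $c_j=c_r$. ∎

**Corollary 6.** *Let an infinite class be conservatively identifiable with respect to an indexable class preserving space. Then it is iteratively learnable from fat texts with respect to an indexable class preserving space in which each concept has exactly two indices.*

*Proof.* Let $M'$ be the conservative IIM and $(h'_k)$ its space. Enumerate the pairs $(\sigma,k)$, with $\sigma$ non-empty, such that $M'(\sigma)=k$ and $\sigma^+\subseteq h'_k$. Each such $\sigma^+$ is a telltale of $h'_k$, since $M'$ would never leave $k$ on a text for a smaller concept that begins with $\sigma$.

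This gives an indexable enumeration of the class with recursively generable telltales. It is an r.e. property of an entry that its concept differs from all earlier ones. Listing these entries gives a one-one enumeration $(c_j)$ with recursively generable telltales. Apply Theorem 5 with $h_{2j}=h_{2j+1}=c_j$. ∎

The number two is optimal. Take $\{0,1\}\times\mathbb N\times\mathbb N$ as the domain. Put $A_k=\{0\}\times\{k\}\times\mathbb N$ and $B_k=\{1\}\times\{k\}\times\mathbb N$. Let $\mathcal C_{grid}$ consist of the concepts

$$c_{i,j}=\bigcup_{k\ge i}A_k\ \cup\ \bigcup_{k\ge j}B_k\qquad(i,j\in\mathbb N).$$

Then $c_{i',j'}\subseteq c_{i,j}$ exactly if $i'\ge i$ and $j'\ge j$. The set $\{(0,i,0),(1,j,0)\}$ is a telltale of $c_{i,j}$. The class is indexable and has a class preserving conservative learner: wait for examples of both kinds, and then always conjecture the least concept containing the data.

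**Theorem 7.** *Let $\mathcal H$ comprise $\mathcal C_{grid}$ and have only finitely many spare indices. Then no iterative learner, computable or not, $\mathit{ItFTxt}_{\mathcal H}$-identifies $\mathcal C_{grid}$.*

*Proof.* Suppose that $M$ does. Choose $n_0$ such that each $c_{i,j}$ with $\max(i,j)\ge n_0$ has exactly one index. Denote this index by $[i,j]$ and call it *regular*. The set $F$ of all other indices is finite.

An index is *$(i,j)$-reachable* if it equals $M_*(0,\sigma)$ for some $\sigma$ over $c_{i,j}$. For regular $[i,j]$, Observation 1 gives the following facts.

(R1) From every $(i,j)$-reachable index, some sequence over $c_{i,j}$ leads to $[i,j]$. In particular, $[i,j]$ is $(i,j)$-reachable.

(R2) $M([i,j],x)=[i,j]$ for all $x\in c_{i,j}$.

(R3) If $c_{i',j'}\subset c_{i,j}$, then $[i,j]$ is not $(i',j')$-reachable.

Call an index *free* if it is $(i,j)$-reachable for all $i,j$. The index $0$ is free, and by (R3) no regular index is. Since $F$ is finite, there is an $n\ge n_0$ such that every $(n,n)$-reachable member of $F$ is free.

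Follow a sequence over $c_{n,n}$ from $0$ to $[n,n]$. The first regular index on the way has the form $M(e,x)$, where $e$ is free and $x\in c_{n,n}$. By symmetry, we may assume that $x\in A_p$ for some $p\ge n$.

Fix this $p$, and call an index *open* if it is $(p,j)$-reachable for all $j$. Thus $M(e,x)$ is regular and open. We note three properties.

(O1) If $[i,j]$ is open, then $i>p$. Otherwise, $c_{p,j+1}\subset c_{i,j}$ would contradict (R3).

(O2) If $k$ is open and $y\in A_q$ with $q\ge p$, then $M(k,y)$ is open.

(O3) Every open member of $F$ is free, because $c_{p,n}\subseteq c_{n,n}$.

Choose an open regular index $[i,j]$ with $i$ as small as possible. Put $c=c_{p,j}$. By (O1), we have $c_{i,j}\subset c$.

*Claim. For every $y\in c$, there is a sequence $\tau_y$ over $c$ with $M_*([i,j],y\diamond\tau_y)=[i,j]$.*

*Case 1.* $y\in c_{i,j}$.

By (R2), the empty sequence works.

*Case 2.* $y\notin c_{i,j}$.

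Then $y\in A_q$ for some $q\ge p$, so $k=M([i,j],y)$ is open by (O2). The index $[p,j]$ is regular, since $p\ge n_0$. By (R1), a sequence over $c$ leads from $k$ to $[p,j]$, which is not open by (O1).

Consider the first step on this path that leads from an open index $k'$ to an index that is not open. By (O2), the example $z$ read in this step belongs to some $B_l$ with $l\ge j$.

We show that $k'$ is $(i,j)$-reachable. If $k'\in F$, this follows from (O3). Otherwise, $k'=[i',j']$, and $i'\ge i$ by the choice of $i$. Since $M$ leaves $k'$ on $z$, (R2) gives $z\notin c_{i',j'}$. Hence $j'>l\ge j$, and so $c_{i',j'}\subseteq c_{i,j}$. As $k'$ is $(i',j')$-reachable, it is $(i,j)$-reachable.

Let $\tau_y$ first follow the path from $k$ to $k'$, and then return to $[i,j]$ by a sequence over $c_{i,j}$, as provided by (R1). This proves the claim.

Finally, take $\sigma$ over $c_{i,j}$ with $M_*(0,\sigma)=[i,j]$, and a fat text $y_0,y_1,\dots$ for $c$. Then

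$$\sigma\diamond y_0\diamond\tau_{y_0}\diamond y_1\diamond\tau_{y_1}\diamond\cdots$$

is a fat text for $c$ on which $M$ outputs the incorrect index $[i,j]$ infinitely often. ∎

Kleinberg, Mehrotra, Saberi and Velegkas [10] study learners whose only memory is their last guess from a given collection. Such a learner identifies the target *approximately* if its guesses eventually differ from the target in only finitely many elements. They show that every finite collection can be learned in this sense.

They ask [10, Section 1.3] whether the countable collections so learnable are characterized by the weak Angluin condition. This condition requires every $c$ to have a finite subset $T$ such that $c\setminus c'$ is finite for every member $c'$ with $T\subseteq c'\subset c$. The answer is negative.

**Corollary 8.** *The class $\mathcal C_{grid}$, listed without repetitions, consists of infinite concepts and satisfies the weak Angluin condition. No learner that remembers only its last guess from this list approximately identifies it from all texts.*

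*Proof.* The telltales witness the condition. Distinct members of $\mathcal C_{grid}$ differ in infinitely many elements. Approximate identification would therefore mean convergence to the unique correct index, in particular on fat texts. Theorem 7 excludes this, even if the learner has a separate initial state. ∎

The class $\mathcal C_{grid}$ has infinite descending chains. Apart from questions of computability, every counterexample with telltales must have them.

**Theorem 9.** *Let $\mathcal C$ be an infinite class in which every concept has a telltale and which has no infinite strictly descending chain. Then some iterative learner identifies $\mathcal C$ from fat texts with respect to a one-one enumeration of exactly $\mathcal C$. Here neither the learner nor the enumeration is required to be effective.*

*Proof.* Fix a one-one enumeration $(c_j)_{j\in\mathbb N}$ of $\mathcal C$ in which $c_0$ is minimal under inclusion. For binary strings $w$, define subclasses $\mathcal C_w$ as follows. For the empty string, take $\mathcal C$. If $\mathcal C_w\ne\emptyset$, let $d_w$ be the inclusion-minimal member of $\mathcal C_w$ with the least index, and put

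$$\mathcal C_{w0}=\{c\in\mathcal C_w\setminus\{d_w\}\mid |w|\notin c\},\qquad \mathcal C_{w1}=\{c\in\mathcal C_w\setminus\{d_w\}\mid |w|\in c\}.$$

If $\mathcal C_w$ is empty, so are $\mathcal C_{w0}$ and $\mathcal C_{w1}$. Call $w$ a *node* if $\mathcal C_w\neq\emptyset$. Prefixes of nodes are nodes, and the characteristic sequence of every member of $\mathcal C_w$ begins with $w$.

*Claim 1. The map $w\mapsto d_w$ is a bijection from the nodes onto $\mathcal C$.*

The concept $d_w$ is absent from the classes of all proper extensions of $w$. If neither of two strings extends the other, their classes are disjoint. Hence the map is injective.

Suppose that $c_r$ is not a value. Then $c_r\in\mathcal C_w$ for every prefix $w$ of its characteristic sequence. For long such $w$, all members of $\mathcal C_w$ contain the telltale of $c_r$, so $c_r$ is minimal in $\mathcal C_w$. Infinitely many $d_w$ then have an index below $r$, contrary to injectivity. This proves Claim 1.

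Order the nodes lexicographically, with a string preceding its proper extensions.

*Claim 2. If $v<w$, then $d_w\not\subseteq d_v$.*

If $v$ is a prefix of $w$, then $d_w\in\mathcal C_v\setminus\{d_v\}$, and $d_v$ is minimal in $\mathcal C_v$. Otherwise, the first position at which $v$ and $w$ differ belongs to $d_w\setminus d_v$. This proves Claim 2.

By Claim 1, we may use the nodes as hypotheses. The learner starts at the empty string, which stands for $c_0$.

**Learner $M$:** "On input $v$ and $x$, keep $v$ if $x\in d_v$.

If $x\notin d_v$ and $x\ge|v|$, go to the least node greater than $v$.

If $x\notin d_v$ and $x<|v|$, go to the least node greater than $v$ that does not extend the prefix of $v$ of length $x+1$.

If there is no node of the required kind, keep $v$."

The least node exists whenever there is a node of the required kind. Indeed, every such node has a prefix of the same kind among finitely many candidates: $v0$, $v1$, and the strings $u1$ for which $u0$ is a prefix of $v$.

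Fix a fat text for $d_z$. Suppose that $M$ is at $v<z$ and reads $x\in d_z\setminus d_v$. If $x<|v|$, then $v(x)=0$, so $z$ does not extend the prefix of $v$ of length $x+1$. In both cases, $M$ therefore moves to a node $w$ with $v<w\le z$. By Claim 2 and fatness, every node $v<z$ that is reached is eventually left. The node $z$ is never left.

Suppose that $z$ is never reached. Then $M$ visits nodes $v_0<v_1<\cdots$, all smaller than $z$. For each $n$, their truncations to length at most $n$ form a non-decreasing sequence in a finite set. This sequence becomes constant, and its limit has length $n$ because the $v_k$ are distinct. So the $v_k$ converge to an infinite binary sequence $p$.

For large $k$, the node $v_k$ is longer than $z$, agrees with $p$ on the first $|z|$ positions, and precedes $z$. Hence there is an $x<|z|$ with $p(x)=0$ and $z(x)=1$. Thus $x\in d_z$.

From some point on, all nodes visited extend $p(0)\cdots p(x)$, and so their concepts omit $x$. At the next occurrence of $x$, however, $M$ moves to a node that does not extend this string. This is a contradiction. ∎

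The learner of Theorem 9 is computable if $(c_j)$ is indexable, the set of nodes is decidable, and the index of $d_w$ can be computed from $w$.

Figure 1 collects the results on hypothesis spaces.

| Hypothesis space | Iterative learning from fat texts |
|---|---|
| one-one, r.e. | all of $\mathit{ItFTxt}^{re}$ (Corollary 3) |
| one-one, indexable | all of *ConsvTxt* (Corollary 3) |
| class preserving, two indices per concept | includes class preserving conservative learning (Corollary 6) |
| finitely many spare indices | fails for $\mathcal C_{grid}$ (Theorem 7) |
| no spare index, no effectiveness required | includes all classes with telltales and no infinite descending chain (Theorem 9) |

Fig. 1. The role of the hypothesis space in iterative learning from fat texts

## 5 Conclusions

On ordinary texts, iterative learners profit from having several names for the same set [8]. On fat texts they do not. Whatever can be learned at all can be learned by a machine whose state is determined by the set it conjectures, and a finite pattern in the data is enough to make this machine converge. For indexable classes, the equivalence with conservative learning from [12] thus holds with one-one hypothesis spaces.

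Two freedoms remain essential. The learner must be allowed to choose its initial hypothesis (cf. Observation 4). With one index per set, it must in general also be allowed infinitely many conjectures outside the target class (cf. Theorem 7).

Theorem 9 gives a sufficient condition for doing without such conjectures. We leave open an exact description of the classes that need no spare index, both for computable and for arbitrary learners.
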